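# Optimal Bounds in Parametric LTL Games with Costs: Costlier than LTL, and Costlier Still with Two Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimmermann showed that games with winning conditions in Parametric LTL with costs can be solved as fast as LTL games. On a fixed arena, time $2^{2^{O(n)}}$ suffices for any number of cost functions, where $n$ is the number of distinct subformulas. He asked whether finding optimal bounds is equally easy, and whether it gets harder with several cost functions.

We answer both questions at the level of running times, for formulas whose parameterized operators are eventualities bounded by a single variable. With one cost function, computing the optimal bound requires time $2^{2^{\Omega(n^{3/2})}}$, and time $2^{2^{O((n\log n)^{3/2})}}$ suffices on every fixed arena. With two cost functions, it requires time $2^{2^{\Omega(n^2)}}$. The lower bounds are unconditional and hold on fixed arenas with weights zero and one. The same bounds hold for the size of optimal strategies.

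## 1 Introduction

The formula $\mathbf G(q\to\mathbf F_{\le x}p)$ demands an answer to each request within a bound $x$ that is left unspecified. Alur et al. [1] introduced such parameters into LTL, and Kupferman et al. [8] studied the fragment PROMPT-LTL, in which one parameter bounds eventualities. Their alternating-color technique reduces the existence of a bound to a question about an LTL formula of linear size. Zimmermann [13] extended the technique to cPLTL, where parameters bound accumulated cost, and to mult-cPLTL, which has several cost functions. In all these logics, determining the winner of a game is as expensive as for LTL.

Less is known about finding the *best* bound. There are triply-exponential algorithms for time bounds [12] and for one cost function with unary weights [13]. Tentrup et al. [10] approximate the optimum for PROMPT-LTL within a factor of two in doubly-exponential time. Weinert and Zimmermann [11] showed that playing optimally is PSPACE-complete for parity games with costs. They also noted that, for PROMPT-LTL, the only known lower bounds are those inherited from LTL. The conclusion of [13] asks whether optimizing is as hard as solving, and whether several cost functions or binary weights make it strictly harder.

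We study these questions for formulas with a single variable, which bounds eventualities only. As in [13], the size $n$ of a formula is its number of distinct subformulas.

First, we show that optimizing takes strictly more time than solving. With one cost function, it requires time $2^{2^{\Omega(n^{3/2})}}$, and optimal strategies may need that many memory states.

Second, we show that a second cost function raises both lower bounds to $2^{2^{\Omega(n^2)}}$.

Third, we prove that the exponent $3/2$ is tight for one cost function, up to logarithmic factors and even with binary weights. Hence, the second cost function makes the problem strictly harder. None of these separations needs a complexity-theoretic assumption.

The lower bounds rest on a small formula that looks up an entry of a large table, although the address is revealed only after the table has been written. Like lower bounds for metric temporal logic [2], it relates positions at a fixed distance, but it has only upper bounds on distances at its disposal. The upper bound is a compression argument that uses random sampling in the spirit of Clarkson and Shor [4]. We combine it with the decomposition of LTL due to Esparza et al. [5].

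Section 2 fixes notation. Section 3 constructs the lookup formula, and Section 4 derives the lower bounds from it. Section 5 contains the compression argument, which Section 6 turns into an algorithm.

## 2 Parametric LTL with Costs

Fix a number $d$ of cost functions and a variable $x$. Throughout, *formulas* are given by
$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi\mid\mathbf F_{\le_j x}\varphi\qquad(1\le j\le d).$$
We omit $j$ if $d=1$, and derive $\mathtt{tt}$, $\mathbf F$ and $\mathbf G$ as usual. The size $|\varphi|$ is the number of distinct subformulas, so algorithms receive formulas as directed acyclic graphs.

A *cost-trace* $w=w_0c_0w_1c_1\cdots$ alternates between sets of propositions and vectors in $\mathbb N^d$. Given a value $N$ for $x$, the formula $\mathbf F_{\le_jx}\psi$ holds at position $i$ if $\psi$ holds at some $i'\ge i$ such that the $j$-th entry of $c_i+\dots+c_{i'-1}$ is at most $N$. The other operators have their LTL semantics.

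An *arena* $\mathcal A$ is a finite graph without dead ends, with an initial vertex. Its vertices are labeled by sets of propositions and divided between Players 0 and 1. Its edges carry weights in $\mathbb N^d$, and $W\ge2$ denotes an upper bound on these weights.

Let $\mathrm{opt}(\mathcal A,\varphi)\in\mathbb N\cup\{\infty\}$ be the least $N$ for which Player 0 has a strategy all of whose plays satisfy $\varphi$ with respect to $N$. Such a strategy is *optimal*. The *size* of a finite-state strategy is its number of memory states. Computing $\mathrm{opt}$ is the case to which [13, Section 8] reduces all four of its optimization problems for games with one cost function.

**Proposition 1 ([13, Sections 5 and 7]).** *Let $n=|\varphi|$.*

1. *On a fixed arena, finiteness of $\mathrm{opt}(\mathcal A,\varphi)$ is decidable in time $2^{2^{O(n)}}$. If the optimum is finite, a strategy of size $2^{2^{O(n)}}$ wins with respect to some $N$.*
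2. *For $d=1$, a finite optimum is at most $|\mathcal A|\cdot W\cdot2^{2^{O(n)}}$.*

These bounds are stated as "doubly-exponential" in [13]. The top exponent is linear because the reduction there produces an LTL formula of size $O(n)$.

## 3 Table Lookups with Bounded Eventualities

Fix a finite alphabet $\Gamma$, numbers $1\le r\le k$, and $g\in\{1,r\}$. Let $N=2^{rk}$. We regard position $\rho N+t$, where $0\le t<N$, as *column* $t$ of *row* $\rho$. A column $t$ has digits $t_1,\dots,t_k$ in base $2^r$. Digits and bits are listed most significant first.

Row $\rho$ is a *main row* if $g$ divides $\rho$. The rows are grouped into consecutive *phases* of $gk$ rows, so a phase has $k$ main rows.

In a *grid trace*, every step has first cost one. A step has second cost one if it starts in a main row, and zero otherwise. For $g=1$ the two costs coincide, and we use a single cost function. A grid trace is labeled as follows.

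- $\mathit{first}$ and $\mathit{last}$ mark columns $0$ and $N-1$, and $\mathit{class}_c$ marks the rows $\rho\equiv c\pmod r$.
- $\mathit{even}$ and $\mathit{odd}$ give the parity of $\rho$. The propositions $\mathit{even}'$ and $\mathit{odd}'$ hold only in main rows, where they give the parity of $\rho/g$.
- $b_1,\dots,b_r$ spell the digit $t_1$. In the $i$-th main row of a phase, $e_1,\dots,e_r$ spell the digit $t_i$.
- In the last main row of each phase, propositions $\gamma\in\Gamma$ spell a word in $\Gamma^N$, the *table* of the phase.

A grid trace may also contain one *query* $(a,\gamma)$, where $a$ is a column and $\gamma\in\Gamma$. The query occupies the first row $\rho^*$ of a phase that has at least two predecessors, and it *refers to* the table two phases earlier. Put $j(i)=2k+1-i-r/g$ for $1\le i\le k$. In row $\rho^*$:

- $\mathit{ask}_\gamma$ holds everywhere, and $q$ holds in the columns $t\ge a$.
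- $q_{j(i)}$ holds in the columns with $t_1\ge a_i$.
- $\bar q_{j(i)}$ holds in the columns with $t_1\ge2^r-1-a_i$.

The propositions $\mathit{ask}_\gamma$, $q$, $q_j$ and $\bar q_j$ ($0\le j\le2k$) hold nowhere else.

**Lemma 1.** *There is an efficiently constructible, release-free formula $\mathit{Look}$ of size $O(k+r^2/g)$ with the following property. A grid trace satisfies $\mathit{Look}$ with respect to $N$ if and only if it contains a query $(a,\gamma)$ and the table $T$ it refers to has $T[a]=\gamma$.*

*Proof.* We use three operators, each of which adds a constant number of subformulas. With $s_c=\mathit{first}\wedge\mathit{class}_c$, let
$$\begin{aligned}
{\downarrow}\psi&=(\mathit{even}\wedge\mathbf F_{\le_1x}(\mathit{odd}\wedge\psi))\vee(\mathit{odd}\wedge\mathbf F_{\le_1x}(\mathit{even}\wedge\psi)),\\
{\Downarrow}\psi&=(\mathit{even}'\wedge\mathbf F_{\le_2x}(\mathit{odd}'\wedge\psi))\vee(\mathit{odd}'\wedge\mathbf F_{\le_2x}(\mathit{even}'\wedge\psi)),\\
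H_c\psi&=\mathbf X\big(\neg s_c\,\mathbf U\,(s_c\wedge(\neg\mathit{last}\,\mathbf U\,\psi))\big).
\end{aligned}$$
The first cost from $(\rho,t)$ to $(\rho+1,t')$ is $N-t+t'$. For a main row $\rho$, so is the second cost from $(\rho,t)$ to $(\rho+g,t')$. Therefore, at $(\rho,t)$:

- ${\downarrow}\psi$ holds iff $\psi$ holds at $(\rho+1,t')$ for some $t'\le t$.
- ${\Downarrow}\psi$ holds iff $\rho$ is a main row and $\psi$ holds at $(\rho+g,t')$ for some $t'\le t$.
- $H_c\psi$ holds iff $\psi$ holds somewhere in the first row after $\rho$ that is congruent to $c$ modulo $r$.

In particular, the two arrows copy upward-closed sets of columns exactly.

Suppose there is a query $(a,\gamma)$. The main rows of the phase it refers to are $\rho_i=\rho^*-g(2k+1-i)$ for $1\le i\le k$.

*Distributing the digits.* Let
$$P=q_0\vee{\Downarrow}(q_1\vee{\Downarrow}(\cdots\vee{\Downarrow}q_{2k})),$$
and define $\bar P$ from the $\bar q_j$ in the same way. In row $\rho^*-gj$, the formula $P$ holds in the columns in which $q_j$ holds in row $\rho^*$. Since $\rho^*-g\,j(i)=\rho_i+r$, in row $\rho_i+r$ we have
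$$P\iff t_1\ge a_i,\qquad\qquad\bar P\iff t_1\ge2^r-1-a_i.$$

*Decoding a digit.* For each of the $r/g$ residues $c$ modulo $r$ that are multiples of $g$, let $M^c_0=\bar M^c_0=\mathtt{tt}$. For $1\le j\le r$, let
$$\begin{aligned}
Z^c_j&=H_{c-j+1}(M^c_{j-1}\wedge\neg b_j\wedge{\downarrow}^{j-1}P),&
M^c_j&=M^c_{j-1}\wedge((\neg b_j\wedge Z^c_j)\vee(b_j\wedge O^c_j)),\\
O^c_j&=H_{c-j+1}(\bar M^c_{j-1}\wedge\neg b_j\wedge{\downarrow}^{j-1}\bar P),&
\bar M^c_j&=\bar M^c_{j-1}\wedge((b_j\wedge Z^c_j)\vee(\neg b_j\wedge O^c_j)).
\end{aligned}$$
Fix $i$, let $c\equiv\rho_i\pmod r$, and let $z_1\cdots z_r$ be the bits of $a_i$. We claim that in the rows $\rho_i,\dots,\rho_i+r-j$:

- $Z_j^c$ holds iff $z_j=0$, and $O_j^c$ holds iff $z_j=1$.
- $M^c_j$ holds iff $t_1$ begins with $z_1\cdots z_j$, and $\bar M^c_j$ holds iff $t_1$ begins with the bitwise complement of this word.

We argue by induction on $j$. From each of these rows, $H_{c-j+1}$ inspects row $\rho_i+r-j+1$. There, $M^c_{j-1}$ has the claimed meaning and ${\downarrow}^{j-1}P$ expresses $t_1\ge a_i$. So $Z^c_j$ states that some digit beginning with $z_1\cdots z_{j-1}0$ is at least $a_i$. This is the case iff $z_j=0$. The argument for $O_j^c$ is the same, because $2^r-1-a_i$ is the complement of $a_i$. The claims about $M_j^c$ and $\bar M_j^c$ follow.

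Consequently, for every $i$, the single formula
$$\mathit{Match}=\bigvee_c\Big(\mathit{class}_c\wedge\bigwedge_{j=1}^r\big((\neg e_j\wedge Z^c_j)\vee(e_j\wedge O^c_j)\big)\Big)$$
holds at $(\rho_i,t)$ iff $t_i=a_i$.

*Locating the entry.* Let
$$C_k=\mathit{Match}\wedge{\Downarrow}^{k+1}q\wedge\bigvee_{\gamma'\in\Gamma}(\gamma'\wedge\mathbf F\,\mathit{ask}_{\gamma'}),\qquad C_i=\mathit{Match}\wedge{\Downarrow}C_{i+1}\quad(i<k),$$
and $\mathit{Look}=\mathbf FC_1$. Without a query, $\mathit{Look}$ is false. With a query, $C_i$ can hold only in row $\rho_i$. Hence, $\mathit{Look}$ holds iff there are columns
$$t^{(1)}\ge t^{(2)}\ge\dots\ge t^{(k)}\ge a$$
such that the $i$-th digit of $t^{(i)}$ is $a_i$ for all $i$, and $T[t^{(k)}]=\gamma$.

In such a chain, $t^{(i)}$ begins with $a_1\cdots a_i$. This is clear for $i=1$. For $i>1$, the column $t^{(i)}$ lies between $a$ and $t^{(i-1)}$, which share their first $i-1$ digits. Thus $t^{(k)}=a$. Conversely, if $T[a]=\gamma$, the constant chain $t^{(i)}=a$ is a witness.

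The decoders and $\mathit{Match}$ contribute $O(r\cdot r/g)$ subformulas, and everything else contributes $O(k)$. ∎

The second cost function enters only through the term $r^2/g$. Decoding a digit takes $r$ rows. With one cost function, a new digit arrives in every row, so we run $r$ decoders in parallel. With two, the waiting digits are paused while a single decoder works.

## 4 Lower Bounds

Let $\eta_1=3/2$ and $\eta_2=2$.

**Theorem 1.** *For $d\in\{1,2\}$ there are $\varepsilon>0$ and an arena $\mathcal A_d$ with $d$ cost functions and weights in $\{0,1\}$ such that the following hold.*

1. *Every deterministic algorithm computing $\mathrm{opt}(\mathcal A_d,\varphi)$ takes more than $2^{2^{\varepsilon|\varphi|^{\eta_d}}}$ steps on infinitely many formulas $\varphi$.*
2. *For infinitely many $\varphi$, the optimum is finite and every optimal strategy has size at least $2^{2^{\varepsilon|\varphi|^{\eta_d}}}$.*

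We first show how to produce grid traces in a fixed arena. A *referee* is a one-tape Turing machine that works in polynomial space and whose states are divided between the two players. In each step, the owner of the current state picks one of two transitions.

Some states are *output states*. Each of them has a weight in $\{0,1\}^d$, and every computation visits output states infinitely often. At each such visit, the referee emits the set of propositions $p_i$ for which tape cell $i$ contains a one, followed by the weight of the state. So each input $v$ defines a game whose plays emit cost-traces.

The next lemma is the challenge construction from the lower bound for LTL games [9].

**Lemma 2.** *For every referee there is an arena $\mathcal A$ with weights in $\{0,1\}$ with the following property. Given an input $v$ and a release-free formula $\psi$ over $p_1,\dots,p_h$, one can construct in polynomial time a formula $\varphi$ of size $O(|\psi|+h+|v|)$ such that, for every $N$, Player 0 wins $(\mathcal A,\varphi)$ with respect to $N$ iff she can enforce $\psi$ with respect to $N$ in the referee's game on $v$.*

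*Proof.* Let the tape have $2^b$ cells, with $b=O(\log|v|)$. A play proceeds in rounds of three stages.

1. Player 0 visits a vertex naming a state. Then she writes a configuration. Each cell is a position labeled by $\mathit{cell}$ and the cell's content, followed by its address in binary.
2. Player 1 may challenge by moving to a vertex labeled $\mathit{ch}$. He then writes bits forever, and the first $b$ of them form an address.
3. If there is no challenge, the owner of the named state picks a transition.

This arena does not depend on $v$. The vertex of an output state is labeled $\mathit{out}$, and its only outgoing edge carries the weight of the state. All other edges have weight zero. Each weighted edge leads to a vertex of its own, which can carry the propositions that [13] uses to flag non-zero weights.

We use three LTL formulas.

- $\mathit{Format}$ states that every configuration is completed, has the addresses $0,\dots,2^b-1$ in order, and has one head, in the named state.
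- $\mathit{Init}$ states that the first configuration is the initial one on $v$.
- $\mathit{Pass}$ states that the challenged cell of the last configuration results from the chosen transition and the three cells around that address in the preceding configuration, if there is one.

A cell has the challenged address iff it satisfies $\bigwedge_{i=1}^b(\mathbf X^i\mathit{bit}\leftrightarrow\mathbf F(\mathit{ch}\wedge\mathbf X^i\mathit{bit}))$. So $\mathit{Format}$ and $\mathit{Pass}$ have size polynomial in $b$, and $\mathit{Init}$ has size $O(|v|)$.

Let $\mathit{Next}\,\chi=\mathbf X(\neg\mathit{cell}\,\mathbf U\,(\mathit{cell}\wedge\chi))$. Obtain $\psi'$ from $\psi$ by the recursive replacements
$$\begin{aligned}
p_i&\mapsto\mathit{Next}^i\,\mathit{one},&\mathbf X\chi&\mapsto\mathbf X(\neg\mathit{out}\,\mathbf U\,(\mathit{out}\wedge\chi')),\\
\neg p_i&\mapsto\mathit{Next}^i\,\neg\mathit{one},&\chi_1\mathbf U\chi_2&\mapsto(\neg\mathit{out}\vee\chi_1')\,\mathbf U\,(\mathit{out}\wedge\chi_2'),
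\end{aligned}$$
and $\mathbf F_{\le_jx}\chi\mapsto\mathbf F_{\le_jx}(\mathit{out}\wedge\chi')$. The literals contribute $O(h)$ subformulas in total. Finally, let
$$\varphi=\mathit{Format}\wedge\mathit{Init}\wedge\Big((\mathbf F\mathit{ch}\wedge\mathit{Pass})\vee\big(\mathbf G\neg\mathit{ch}\wedge(\neg\mathit{out}\,\mathbf U\,(\mathit{out}\wedge\psi'))\big)\Big).$$

If Player 0 writes an incorrect configuration, she violates $\mathit{Format}\wedge\mathit{Init}$ or loses to an immediate challenge. If she writes only correct ones, she wins every challenge. In that case, an unchallenged play satisfies $\varphi$ iff the emitted trace satisfies $\psi$, since the costs between output positions are preserved. ∎

We can now prove the theorem.

*Proof of Theorem 1.* For inputs of length $\ell$, let
$$(r,k,g)=(\lceil\sqrt\ell\,\rceil,\ell,1)\ \text{ if }d=1,\qquad\qquad(r,k,g)=(\ell,\ell,\ell)\ \text{ if }d=2.$$
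In both cases $\mathit{Look}$ has size $O(\ell)$ and uses $O(\ell)$ propositions, and $N=2^{rk}\ge2^{\ell^{\eta_d}}$.

Our referee emits grid traces with two further propositions, $\mathit{win}$ and $\mathit{tick}$. The latter holds only at position $N+1$. Columns have $rk$ bits, so polynomial space suffices, provided that tables are not stored. Let
$$\psi=\big(\mathbf F_{\le_1x}\mathbf X\,\mathit{tick}\wedge(\mathbf F\,\mathit{win}\vee\mathit{Look})\big)\vee\mathbf F_{\le_1x}\mathit{tick}.$$
This formula is false for values below $N$ and true for values above $N$. For the value $N$, it is equivalent to $\mathbf F\,\mathit{win}\vee\mathit{Look}$.

Lemma 2 yields the arena $\mathcal A_d$ and, for each input $v$, a formula $\varphi_v$ whose optimum is $N$ or $N+1$. We have $|\varphi_v|\le C\ell$ for a constant $C\ge1$. With $\varepsilon=1/(2C^2)$, this gives
$$2^{2^{\varepsilon|\varphi_v|^{\eta_d}}}\le2^{\sqrt N}.\tag{1}$$
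The referee has one mode for each claim, selected by an additional input bit.

1.) By the time hierarchy theorem [7], some language $\mathcal L$ is decidable in time $O(2^N)$ but not in time $O(2^{N/2})$, where $N$ depends on the input length as above. Deterministic time $2^{O(N)}$ equals alternating space $N$ [3]. So $\mathcal L$ is accepted by an alternating machine with binary branching whose configurations are words in $\Gamma^N$. Each symbol of a successor configuration is determined by the chosen transition and three adjacent symbols of its predecessor.

In the first phase, the referee emits the initial configuration on $v$ as the table. It remembers the control state of the most recent table. Every later phase runs as follows.

- Player 0 picks a transition if that state is existential, and Player 1 picks one otherwise.
- For each column of the new table, Player 0 claims the three relevant symbols of the previous table. The referee computes the new symbol from these claims and emits it.
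- Directly after a claim "the previous table has $\gamma$ in column $a$", Player 1 may dispute it. The referee stores the first disputed pair $(a,\gamma)$.

If there was a dispute, the referee opens the next phase with the query $(a,\gamma)$ and never emits $\mathit{win}$. This query refers to the table the claim was about. If there was no dispute and the new table is accepting, the referee emits $\mathit{win}$. After a query, or after a halting or malformed table, it emits blank tables forever.

If $v\in\mathcal L$, Player 0 follows an accepting strategy and makes only true claims. Then either a query is posed and $\mathit{Look}$ holds by Lemma 1, or $\mathit{win}$ is emitted. If $v\notin\mathcal L$, Player 1 follows a strategy that avoids acceptance and disputes the first false claim, if any. Then neither $\mathbf F\,\mathit{win}$ nor $\mathit{Look}$ holds.

Hence, $\mathrm{opt}(\mathcal A_d,\varphi_v)=N$ iff $v\in\mathcal L$. By (1), an algorithm violating the first claim would decide $\mathcal L$ in time $2^{O(\sqrt N)}$, a contradiction.

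2.) Here, Player 1 chooses the first table $T\in\{0,1\}^N$ bit by bit, and the second table is blank. Then Player 1 picks a column $a$, Player 0 picks a bit $\gamma$, and the referee poses the query $(a,\gamma)$. It never emits $\mathit{win}$. The optimum is $N$, as Player 0 can remember $T$.

The referee erases each bit after emitting it, so its configuration at the start of the second phase is independent of $T$. Suppose an optimal strategy has fewer than $2^N$ memory states. Being winning, it writes only correct configurations. Two tables $T\ne T'$ then lead to the same vertex and memory state at the start of the second phase. Let Player 1 continue both plays identically, without challenging, and pick $a$ with $T[a]\ne T'[a]$. Player 0 gives the same answer in both plays and loses one of them. Together with (1), this proves the second claim. ∎

**Remark.** For $d=1$, the theorem also holds if every edge has weight one, that is, for PROMPT-LTL games. The referee needs only polynomial time between two outputs, so it can be clocked to always take the same time. Consecutive output positions in the arena are then a fixed number $\Lambda$ of steps apart, and with unit weights the optimum is multiplied by $\Lambda$.

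## 5 Counting Residuals

From now on there is one cost function. In this section, we bound the information about a finite prefix that is relevant for the satisfaction of a formula.

Fix $\varphi$ and $N$, and replace every $\mathbf F_{\le x}\psi$ by $\mathbf F\psi\wedge\mathbf F_{\le x}\psi$. The meaning of $\varphi$ is then unchanged if $\mathbf F_{\le x}\psi$ is read *weakly*, that is, if it also holds whenever the whole remaining suffix has cost at most $N$. We adopt this reading.

Call the subformulas of the new $\varphi$ *basic*. Let $\theta_1,\dots,\theta_n$ list the subformulas of all $\mathbf F\theta$ and $\mathbf G\theta$ with $\theta$ basic, each after its own subformulas. Then $n=O(|\varphi|)$.

A *summary* $s=(\beta,\delta)$ consists of bits $\beta_1,\dots,\beta_n$ and a *slack* $\delta_j\in\{-1,\dots,N\}$ for each $\theta_j=\mathbf F_{\le x}\theta_h$. Summaries are ordered componentwise. The summary $s_i$ of position $i$ of a trace contains the truth values at $i$ and the slacks $\max(-1,N-c)$. Here, $c$ is the cost from $i$ to the first position $i'\ge i$ satisfying $\theta_h$, or the cost of the whole suffix if there is none.

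We have $s_i=\Phi_i(s_{i+1})$ for a monotone map $\Phi_i$ that depends only on $w_i$ and $c_i$. It computes the new entries $(\beta',\delta')$ in the order of their indices. For the LTL operators it uses the usual expansion laws. For $\theta_j=\mathbf F_{\le x}\theta_h$ it sets
$$\delta'_j=\begin{cases}N&\text{if }\beta'_h=1,\\ \max(-1,\delta_j-c_i)&\text{otherwise,}\end{cases}\qquad\qquad\beta'_j=1\iff\delta'_j\ge0.$$
A *step* is such a map, where we also allow some bits $\beta'_j$ to be overwritten by constants as soon as they are computed. A *residual* maps a summary $s$ to a fixed bit of $\Phi_0(\Phi_1(\cdots\Phi_{u-1}(s)\cdots))$, for some sequence of steps. Residuals are monotone. Hence, each is determined by its *minimal points*, the minimal summaries that it maps to one.

**Lemma 3.** *Every residual has at most $2^{O((n\log n)^{3/2})}$ minimal points, independently of $N$, of the weights, and of the number of steps.*

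The rest of the section proves this lemma. Fix a residual and a summary $s$, and call the evaluation on $s$ the *actual* one. We give a short description from which a decoder, who knows the steps, can compute a box around $s$ on which the residual is constant.

**The grid.** For a position $i<u$, write
$$c_i+\dots+c_{u-1}=(m-1)(N+1)+t\qquad\text{with }0\le t\le N,$$
and place $i$ in row $m$ and column $t$. A cell may contain any number of positions. Add an empty column $N+1$. Evaluation runs from position $u-1$ down to $0$, so it traverses the rows in increasing order, each from left to right.

For $\theta_j=\mathbf F_{\le x}\theta_h$, the *mark* of $j$ for row 1 is the column $\delta_j+1$. Its mark for row $m>1$ is the largest column in which bit $h$ is one at some position of row $m-1$, or $-\infty$ if there is none.

The cost from column $t$ of row $m$ to column $t'$ of row $m-1$ is $N+1+t-t'$. Hence, slack $j$ is non-negative at a position in row $m$ and column $t$ iff

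- bit $h$ is one at this position or at a previously evaluated position of row $m$, or
- $t$ is smaller than the mark of $j$ for row $m$.

Let $K$ be the least power of two with $K\ge n$.

**Claim 1.** *The value of the residual is determined by $\beta$ and the bits at the ends of rows $1,\dots,K$.*

*Proof.* Consider two evaluations that agree on these data. We show that they agree on bit $j$ in all rows $m>j$, by induction on $j$ and then along the evaluation.

Bit $j$ at a position $i$ of row $m$ is determined by the bits below $j$ in rows $m$ and $m-1$ and by the bits up to $j$ at position $i+1$. The former agree by induction. So do the latter if $i+1$ lies in a row beyond $j$. Otherwise, $i+1=u$ or $i+1$ is the last evaluated position of one of the first $K$ rows, and they agree by assumption.

Finally, position $0$ either lies in a row beyond $n$ or is the last evaluated position of one of the first $K$ rows. ∎

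**Strips.** A *strip* $R$ is an interval of columns. Its *input* in row $m$ consists of

- the current bits when the evaluation enters $R$ in row $m$,
- the set of bits that were one somewhere to the left of $R$ in this row, and
- the set of indices whose mark for row $m$ lies to the right of $R$.

Its *output* in row $m$ consists of the current bits when the evaluation leaves $R$, and the set of bits that are one somewhere in $R$ in this row. The *marks of $R$* are the marks for row 1 that lie in $R$.

Given its marks, $R$ is a transducer: its inputs in rows $1,\dots,m$ determine its evaluation in these rows. Two properties follow from the definitions.

*Monotonicity.* For fixed inputs of $R$, the outputs of $R$ and of its substrips are monotone in the positions of the marks.

*Composition.* Let $R$ be partitioned into strips, and suppose we know which part contains which mark. The input of a part in row $m$ is determined by the input of $R$ in row $m$, the outputs in row $m$ of the parts to its left, and the outputs in row $m-1$ of the parts to its right. The outputs of the parts determine that of $R$. So $R$ can be simulated from its parts, row by row and from left to right. In particular, if marks are moved within their parts and each part still answers its actual inputs with its actual outputs, then so does $R$.

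**Classes.** For $t\in R$, let $R[t]$ be the run of $R$ on its actual inputs with all its marks moved to $t$. The outputs of $R[t]$ in rows $1,\dots,m$ are $2nm$ bits, each monotone in $t$. They thus divide $R$ into at most $2nm+1$ intervals, the *$m$-classes*. If one $m$-class contains all marks of $R$, we call it $I_m(R)$. Monotonicity gives:

$(\ast)$ Every placement of the marks of $R$ inside $I_m(R)$ yields the actual outputs in rows $1,\dots,m$.

Now regard $I_m(R)$ as a substrip of $R$. Its own outputs in rows $1,\dots,m$ of $R[t]$, for $t\in I_m(R)$, divide it into at most $2nm+1$ *fine $m$-classes*. If one of them contains all marks of $R$, we call it $J_m(R)$. We have $I_0(R)=J_0(R)=R$, and a strip without marks is its own only class.

A decoder can compute these partitions once it knows $R$, the indices of the marks of $R$, and the inputs of $R$ in rows $1,\dots,m$. A class, a fine class, or a boundary between two of them can then be named with $O(\log n)$ bits.

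**The splitting tree.** The *lifetime* $\lambda(R)$ is the largest $\lambda\le K$ such that $I_m(R)$ and $J_m(R)$ exist for all $m\le\lambda$. We build a tree of strips whose root consists of all columns. A node with lifetime $K$ is a leaf. Any other node $R$ is split at a boundary between two $(\lambda(R)+1)$-classes, or two fine ones, that has marks on both sides. There are fewer than $n$ splits.

The *skeleton* lists the shape of the tree, the lifetimes, the names of the split points, and the leaf of each mark. It takes $O(n\log n)$ bits. *Hints* for a node $R$ are data that provide, for each $m\le\lambda(R)$, a column in $I_m(R)$ once the inputs of $R$ in rows $1,\dots,m$ are known.

With the skeleton and hints, the decoder can *replay* a node, that is, compute its output in row $m$ from its inputs up to row $m$:

- If $m\le\lambda(R)$, it runs $R[t]$ for the hinted column $t$.
- Otherwise, it computes the split point from the inputs up to row $\lambda(R)+1$. It then simulates $R$ from row 1 by composition, replaying both children recursively.

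The inputs of the root are determined by $\beta$ and its own earlier outputs. So replaying the root reveals all nodes with their actual inputs.

*Naive hints* name $I_m(R)$ for every $m$. They cost $O(\log n)$ bits per node and row, which is $O(n^2\log n)$ in total. To do better, we describe a few blocks of rows in full and let all nodes share these descriptions.

**Certificates.** A *block* is an interval of rows $B=(a,a']\subseteq(0,K]$ whose length is a power of two dividing $a$. Its *$B$-marks* are the marks for row $a+1$. Everything said about strips, classes and trees also applies to the rows of $B$ alone, with the $B$-marks in place of the marks for row 1.

A *$B$-certificate* for a strip $R$ is a partition of $R$ into strips, together with the following data for each part:

- its actual inputs in the rows of $B$,
- the indices of its $B$-marks, and
- a class, with respect to all rows of $B$, that contains these $B$-marks.

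The endpoints of these classes are the *landmarks* of the certificate.

**Claim 2.** *For each block $B$, a string of $O(n|B|\log n)$ bits describes $B$-certificates for all nodes of the splitting tree. Each has $O(n)$ landmarks and can be decoded as soon as the split points above its node are known.*

*Proof.* Write down the inputs of the root in the rows of $B$. Build a second splitting tree, for $B$ and the $B$-marks, with naive hints. Replaying it reveals its leaves, which form a certificate for the root.

When a node $R$ of the first tree is split, at most one part $S$ of its certificate is cut in two. Make the two halves children of $S$ in the second tree, and grow their subtrees by the usual rule, again with naive hints. The inputs of $S$ are known, so composition and replay yield certificates for both children of $R$.

Fewer than $n$ splits are imposed in this way. There are also fewer than $n$ other splits, as each of them separates $B$-marks. Thus the second tree has $O(n)$ nodes, each costing $O(|B|\log n)$ bits. ∎

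Fix these certificates. A block $B=(a,a']$ is *active* for a node $R$ if $a\le\lambda(R)$ and, for some $t\in J_a(R)$, the output of $R[t]$ differs from the actual one in some row of $B$.

**Claim 3.** *If $B=(a,a']$ is active for $R$, then $I_a(R)$ contains a landmark of the $B$-certificate of $R$.*

*Proof.* This is trivial for $a=0$. So let $a>0$, $I=I_a(R)$, and $t\in J_a(R)$. By monotonicity and the definition of $J_a(R)$, the substrip $I$ has its actual outputs in rows $1,\dots,a$ of $R[t]$. The parts of $R$ outside $I$ contain no marks. By composition, they are evaluated up to row $a$ exactly as in the actual run.

Therefore, the $B$-marks outside $I$ are the same in both runs. The output of $I$ records which bits occur in it, so the same indices have their $B$-mark inside $I$ in both runs.

Suppose $I$ contains no landmark. If $I$ contains a $B$-mark, then it meets a class of the certificate. As it contains neither endpoint of that class, it lies within the class. So, in passing from the actual run to $R[t]$, all $B$-marks stay in their classes. By $(\ast)$ and composition, applied to $B$, the run $R[t]$ has the actual outputs in the rows of $B$. As $t$ was arbitrary, $B$ is not active. ∎

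Thus, whenever a hint for the first $a$ rows can become invalid during a block, the certificate of that block supplies a hint for these $a$ rows.

*Proof of Lemma 3.* Choose each block independently with probability $p=(n\log n)^{-1/2}$, and include the strings of Claim 2 for the chosen blocks. The lengths of all blocks sum to $K(\log K+1)$. So this costs $O(pn^2\log^2n)$ bits in expectation. Neither the trees nor activity depend on the random choice.

Consider a node $R$. Let $a^*$ be the largest $a$ such that a chosen block $(a,a']$ is active for $R$, or $0$ if there is none. Let $\nu$ be the number of blocks $(a,a']$ with $a\ge a^*$ that are active for $R$. If the active blocks are listed by decreasing $a$, those with $a>a^*$ precede every chosen one. At most $\log K+1$ blocks have $a=a^*$. Hence,
$$\mathbb E[\nu]\le1/p+\log K+1.$$

We give hints for $R$ as follows. For the rows up to $a^*$, we name a chosen block and a landmark of its certificate in $I_{a^*}(R)$, which exists by Claim 3. This suffices because $I_{a^*}(R)\subseteq I_m(R)$ for $m\le a^*$.

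Next, partition $(a^*,K]$ into at most $\log K+1$ blocks, and repeatedly halve every active block that has more than one row. This leaves at most $\nu+\log K+1$ blocks. For each resulting block $(a,a']$ with $a<\lambda(R)$, we record the block and one name:

- If the block is inactive, we name $J_a(R)$. Each of its columns yields the actual outputs up to row $a'$.
- Otherwise, the block is a single row, and we name $I_{a'}(R)$.

So the hints for $R$ take $O((\nu+\log n)\log n)$ bits.

Finally, add $\beta$, the skeleton, and the name of $I_K(S)$ for each leaf $S$. The expected total length is
$$O\big(pn^2\log^2n+n(1/p+\log n)\log n\big)=O\big((n\log n)^{3/2}\big).$$
Some choice of blocks attains this bound.

From this description, the decoder obtains the box of all summaries with bits $\beta$ in which each mark lies in the class $I_K(S)$ of its leaf $S$. The box contains $s$. By $(\ast)$ and composition, all its elements produce the same outputs of the root in rows $1,\dots,K$. By Claim 1, the residual is constant on the box.

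If $s$ is a minimal point, it must be the least element of this box. So distinct minimal points have distinct descriptions. ∎

## 6 An Upper Bound for One Cost Function

**Theorem 2.** *Let $\mathcal A$ have one cost function and let $n=|\varphi|$. Then $\mathrm{opt}(\mathcal A,\varphi)$ and, if it is finite, an optimal finite-state strategy can be computed in time*
$$(|\mathcal A|\cdot W)^{2^{O((n\log n)^{3/2})}}.$$

Lemma 3 concerns finite prefixes. To handle infinite traces, we adapt the Master Theorem of Esparza et al. [5] to summaries.

**Lemma 4.** *Given $\varphi$ and $N$, there is a deterministic parity automaton with $(N+2)^{2^{O((n\log n)^{3/2})}}$ states and $2^{O(n)}$ colors that recognizes the models of $\varphi$ with respect to $N$, over any given finite set of pairs of a label and a weight. It can be constructed in time polynomial in this bound and the size of the input.*

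*Proof.* There are at most $(2N+4)^n$ summaries. By Lemma 3, there are thus $(N+2)^{2^{O((n\log n)^{3/2})}}$ residuals. We store them as truth tables and generate the reachable ones by appending steps.

Let $\mathcal U$ contain the basic until formulas, and let $\mathcal R$ contain the basic release formulas and bounded eventualities. Fix a trace, $X\subseteq\mathcal U$, and $Y\subseteq\mathcal R$.

- Let $\Phi^X_i$ overwrite the bits of $\mathcal U\setminus X$ by zero, and let $(s_i^X)_i$ be the greatest solution of $s^X_i=\Phi^X_i(s^X_{i+1})$. It reads the remaining untils weakly.
- Let $\Psi^Y_i$ overwrite the bits of $Y$ by one, and let $(z^Y_i)_i$ be the least solution of $z^Y_i=\Psi^Y_i(z^Y_{i+1})$. It reads the remaining formulas of $\mathcal R$ strongly, that is, a releasing or witnessing position must occur.

Let $X^*$ contain the formulas of $\mathcal U$ that hold infinitely often, and $Y^*$ those of $\mathcal R$ that hold almost always.

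The weak and strong readings coincide for an until in $X^*$, since its right argument holds infinitely often. They also coincide for a formula in $\mathcal R\setminus Y^*$. If it is a release, its right argument fails infinitely often. If it is a bounded eventuality, the trace has infinite cost. Induction over basic formulas $\theta$ now gives:

(a) If $X$ agrees with $X^*$ on the subformulas of $\theta$, then the entries for $\theta$ in $s_i^X$ are at most those in $s_i$ for all $i$, and equal to them for almost all $i$.

(b) If $Y$ agrees with $Y^*$ on the subformulas of $\theta$, then the bit of $\theta$ is the same in $z^Y_i$ and $s_i$ for almost all $i$.

By another induction, $(X,Y)=(X^*,Y^*)$ is equivalent to the conjunction of the following two conditions.

1. For each $\theta\in\mathcal U$: $\theta\in X$ iff the bit of $\mathbf F\theta$ in $z^Y_i$ is one for all $i$.
2. For each $\theta\in\mathcal R$: $\theta\in Y$ iff the bit of $\mathbf G\theta$ in $s^X_i$ is one for some $i$.

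Let $f_i$ be the residual given by the bit of $\varphi$ and the unmodified steps $\Phi_0,\dots,\Phi_{i-1}$. The trace satisfies $\varphi$ iff some pair $(X,Y)$ satisfies conditions 1 and 2 and also

3. $f_i(s_i^X)=1$ for some $i$.

Indeed, let $X=X^*$. By (a) and monotonicity, $f_i(s^X_i)=1$ for one $i$ implies that the trace satisfies $\varphi$. This in turn implies $f_i(s^X_i)=1$ for almost all $i$.

It remains to check these conditions deterministically. Let $\top$ be the greatest summary. Then $s^X_i$ is the limit of the decreasing sequence $\Phi^X_i\circ\dots\circ\Phi^X_j(\top)$. So, for a residual $f$, the test "$f(s^X_i)=1$" fails iff one of the residuals $f\circ\Phi^X_i\circ\dots\circ\Phi^X_j$ maps $\top$ to zero.

An automaton tracks this residual and, after each failure, starts a new test at the current position. For condition 3 it also tracks $f_i$. The tests in condition 2, and those in condition 3 when $X=X^*$, succeed for no $i$ or for almost all $i$. So some test succeeds iff the automaton sees only finitely many failures. Condition 1 is dual: use the least summary, restart after each success, and ask for infinitely many successes.

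The models of $\varphi$ are thus a Boolean combination of the languages of $2^{O(n)}$ deterministic Büchi automata, each storing at most two residuals. Their product with a latest appearance record [6] is a parity automaton of the required size. ∎

*Proof of Theorem 2.* For each $N$ up to the bound of Proposition 1, form the product of $\mathcal A$ with the automaton of Lemma 4. A parity game with $V$ vertices and $c$ colors can be solved, with positional winning strategies, in time $V^{O(c)}$ [6]. The least $N$ for which Player 0 wins is the optimum, and the optimum is infinite if there is none. The automaton serves as the memory of an optimal strategy. As $N\le|\mathcal A|\cdot W\cdot2^{2^{O(n)}}$ and $c=2^{O(n)}$, the total time is as claimed. ∎

The separation between one and two cost functions also holds in terms of the input length, because the instances of Theorem 1 can be written with $O(n\log n)$ bits.

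**Corollary 1.** *Let $L$ be the length of the input, with formulas given as directed acyclic graphs and weights in binary. With one cost function, $\mathrm{opt}$ is computable in time $2^{2^{O((L\log L)^{3/2})}}$, but not in time $2^{2^{O(L^c)}}$ for any $c<3/2$. With two cost functions, it is not computable in time $2^{2^{O(L^c)}}$ for any $c<2$.*

## 7 Conclusion

The table lists the top exponent $E$ in the bound $2^{2^E}$ on both running time and strategy size. It refers to fixed arenas and to formulas with $n$ distinct subformulas whose only variable bounds eventualities.

| | one cost function | two cost functions |
|---|---|---|
| winning for some bound [13] | $O(n)$ | $O(n)$ |
| winning for the optimal bound | $\Omega(n^{3/2})$ and $O((n\log n)^{3/2})$ | $\Omega(n^2)$ |

So costs come for free when one asks for some bound, but not when one asks for the best one. The difficulty lies in exactness: in our hard instances, the optimum is known in advance to be $N$ or $N+1$.

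All these separations take place within doubly-exponential running times, and they do not establish 3EXPTIME-hardness. We have no matching upper bound for two cost functions, as Section 5 relies on a single cost to arrange the positions in a grid. We also do not know whether further cost functions raise the exponent again. Finally, the lookup formula shares subformulas extensively, and the exponents may be different if formulas are measured by the size of their syntax trees.
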